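# Certified Anytime Pattern Mining: O(log p)-Optimal Covers in Time Almost Linear in Their Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anytime pattern miner should know how far its output is from that of an exhaustive search. We measure this by the *covering radius*: the largest fraction of objects on which an interval pattern disagrees with its nearest output. Let $\mathrm{opt}_K$ be the least radius that any $K$ sets achieve on the given dataset. For every fixed $\gamma>0$, we give a randomized algorithm that, on $n$ objects with $p$ numerical attributes, outputs at most $K$ patterns in time $K^{1+\gamma}\,\mathrm{poly}(n,p)$. It reports a bound on their radius that is always valid and, with high probability, is $O(\log p)\cdot\mathrm{opt}_K$. Three further results follow. (i) Run on the positive objects, the algorithm bounds the error of every discriminant quality measure. (ii) The radius of any given pattern set can be approximated within $O(\log p)$ in deterministic polynomial time. (iii) A factor $(\log p)^{1-\varepsilon}$ is NP-hard to achieve, and the radius with respect to relevant patterns alone is NP-hard to approximate within $2^{(\log p)^{1-\varepsilon}}$.

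**Keywords:** Subgroup discovery, Anytime algorithms, Covering numbers, Hardness of approximation

## 1 Introduction

We study what can be guaranteed when a search for interval patterns is stopped early. Exhaustive enumeration [17] is rarely affordable. Anytime miners [6,16] can be interrupted, and Belfodil, Belfodil and Kaytoue [2] equipped one with two guarantees. Their algorithm `RefineAndMine` mines finer and finer discretizations. It bounds the *accuracy*, which is the quality missed so far, and the *specificity*, which is the distance from a relevant pattern to the output. These bounds decrease with time, but nothing says how fast they decrease or how tight they are. They also apply only to the complete set of patterns of a discretization.

Work on condensed representations does not fill this gap. Free sets [7], strongly closed sets [5] and $\Delta$-covered sets [20] are not compared with the smallest summary of the dataset. The closest work is that of Xin et al. [19], who look for a minimum set of representative itemsets. Their method with a guarantee starts from the mined frequent patterns, and their faster method has no guarantee. Farthest-first traversal [14] approximates the best $K$ representatives within a factor 2, but it also needs the full list of patterns. The approximation scheme of [1] for coverage problems and the bracketing covers of boxes [13] have costs governed by the dimension. Finally, even weak optimization of conjunctions is NP-hard [11], so a useful time bound must depend on the dataset.

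We give such a bound. Let $N(\varepsilon)$ be the least number of sets that approximate all pattern extents within $\varepsilon$. Every miner needs $N(\varepsilon)$ outputs to reach radius $\varepsilon$. With high probability, our algorithm `RefineAndCover` *certifies* radius $O(\varepsilon\log p)$ after time $N(\varepsilon)^{1+\gamma}\mathrm{poly}(n,p)$, for all $\varepsilon$ at once. Here $\gamma>0$ is any constant, and the factor $O(\log p)$ depends on $\gamma$ but not on $n$. A variant takes time $N(\varepsilon)\,\mathrm{poly}(n,p)$ and loses an extra factor $O(\log^2 (2N(\varepsilon)))$ in the radius. To our knowledge, no earlier miner is known to compete with the best summary in time almost linear in the size of that summary.

We borrow upper approximations and cores from [2], but we discretize separately inside each subgroup. The main step is a local-to-global theorem. If a small family absorbs a few local refinements of its members, and these refinements are close to their cores, then the family covers the whole pattern space.

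Sec. 2 sets the notation and Sec. 3 describes the algorithm. Sec. 4 states its guarantees. Sec. 5 compares it with global discretization and gives the lower bounds. All proofs are in the appendix.

## 2 Preliminaries

**Input.** The set $\mathcal G$ has $n$ objects. When labels are used, it is split into non-empty sets $\mathcal G^+$ and $\mathcal G^-$. We are given $q\ge2$ *chains*. A chain is a family of subsets of $\mathcal G$, called *conditions*, that contains $\mathcal G$ and is totally ordered by inclusion.

**Patterns and extents.** A *pattern* $J$ picks at most one condition from each chain. Its *extent* $ext(J)$ is the intersection of these conditions. Extents are closed under intersection.

A numerical attribute $m$ gives the two chains $\{m\le v\}_{v\in\mathbb R}$ and $\{m\ge v\}_{v\in\mathbb R}$. Interval patterns on $p$ attributes are thus the case $q=2p$. An item or a categorical value gives a chain with two members, so itemsets and mixed data are included.

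**Distance to an exhaustive search.** Fix a non-empty *reference set* $U\subseteq\mathcal G$, by default $U=\mathcal G$. Put $\mu(A)=|A\cap U|/|U|$ and $d(A,B)=\mu(A\,\Delta\,B)$. We often use the inequality $d(A\cap X,B\cap X)\le d(A,B)$. For a non-empty family $\mathcal H$ of subsets of $\mathcal G$, define
$$d(T,\mathcal H)=\min_{A\in\mathcal H}d(T,A),\qquad rad(\mathcal H)=\max_{T\text{ an extent}}d(T,\mathcal H).$$
Let $\mathrm{opt}_K=\min_{|\mathcal H|\le K}rad(\mathcal H)$, where the members of $\mathcal H$ need not be extents. Let $N(\varepsilon)=\min\{K:\mathrm{opt}_K\le\varepsilon\}$. The pigeonhole principle gives:

> **(P)** If $K+1$ extents are pairwise at distance at least $\rho$ and $|\mathcal H|\le K$, then one of them is at distance at least $\rho/2$ from $\mathcal H$.

**Relevance and quality.** An extent is *relevant* [12] if no other extent contains all its positives and only negatives that it also contains. The *specificity* of $\mathcal H$ [2] is the maximum of $d(T,\mathcal H)$ over relevant $T$, with $U=\mathcal G$. It is at most $rad(\mathcal H)$.

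A quality measure $\phi=\phi^*(tpr,fpr)$ is *discriminant* if $\phi^*$ is non-decreasing in the true positive rate and non-increasing in the false positive rate. Informedness, $tpr-fpr$, is an example.

## 3 Anytime Mining by Local Refinement

**Local discretizations.** Fix a chain, a set $F$ and a step $\eta>0$. The *ladder* of the chain on $F$ starts with the rung $Y_1=\mathcal G$. Its next rung $Y_{a+1}$ is the largest condition $Y$ of the chain with $\mu((F\cap Y_a)\setminus Y)>\eta$, if there is one.

For a condition $X$ of the chain, $rank_\eta(F,X)$ is the number of rungs containing $X$. The last of them is the *upper approximation* of $X$ on $F$.

**Proposition 1.** *Let $Y$ be the upper approximation of $X$ on $F$. For every set $E$ and every $\Lambda>0$:*

1. $\mu((F\cap Y)\setminus X)\le\eta$;
2. $rank_\eta(F,X)\le1+\mu(F\setminus X)/\eta$;
3. $rank_\eta(F,X)\le rank_\Lambda(E,X)\cdot\big(1+(\Lambda+\mu(F\setminus E))/\eta\big)$.

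**Parameters.** The algorithm receives a budget $K\ge1$ and an integer $c\ge1$ that trades time for precision. It tries several scales $\delta>0$. Logarithms are in base 2. Set
$$h=\lceil\log 2q\rceil,\qquad L=\lceil\log 2K\rceil,\qquad t=5L,\qquad s=\Big\lceil\frac{L}{3hc}\Big\rceil,$$
$$\eta=\frac\delta q,\qquad e=\min(17hc,\,q)\,\delta,\qquad\lambda=\frac{5e}t,\qquad\theta=\lambda+\eta+\frac\delta s.$$
Note that $t/s\le15hc$ and $\lambda\le e\le q\delta$.

**Successors and cores.** A *jump of length $\ell$* from $A$ is a sequence $F_0=A$, $F_i=F_{i-1}\cap Y_i$ for $1\le i\le\ell$. Each $Y_i$ must be a rung of index at most $4q^2K^{1/(c\ell)}$ in the ladder of some chain on $F_{i-1}$, with step $\eta$. The *successors* of $A$ are:

- $A$ itself;
- the sets $A\cap X$, for all conditions $X$;
- the ends of all jumps of length $1,\dots,s$ from $A$.

To form $core(F)$, take in each chain the smallest condition $X$ with $\mu(F\setminus X)\le\theta$, and intersect $F$ with these $q$ conditions. The successors and the core of an extent are extents. We store each extent together with a pattern that describes it.

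**Finding a near output.** The operation `Near`$(F)$ returns either nothing or a stored set within distance $\delta$ of $F$. It *errs* if it returns nothing although a stored set lies within distance $\delta/c$. For $c=1$ we scan the stored sets and never err. For $c>1$ we use locality-sensitive hashing [15], at a cost of $K^{1/c}$ times a polynomial per operation (see A.6).

**Algorithm 1:** `RefineAndCover`

```
procedure Try(δ)
  S ← {G};  Q ← ∅
  for each A in S, including members added during the loop
    for each successor F of A
      if μ(F \ core(F)) > 106·h·c·δ then fail
      add core(F) to Q
      if Near(F) returns nothing then add F to S
      if |S| > K then fail
  return (S, Q)

procedure RefineAndCover(K, c)
  S ← {G};  Q ← {the smallest extent};  β ← 1
  for δ = 1/2, 1/4, 1/8, ...
    run Try(δ); if it fails then return (S, Q, β)
    (S, Q) ← its result;  β ← min(1, 125·h·c·δ)
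    if β < 1/n then return (S, Q, 0)
```

The *anytime version* runs this procedure for $K=1,2,4,\dots$ and keeps the answer with the least $\beta$. It stops when $\beta=0$.

## 4 Anytime Mining with Near-Optimal Guarantees

### 4.1 From local stability to a global cover

Let $X$ be a condition of a pattern $J$. Its *private part on $F$* is $(F\cap ext(J\setminus\{X\}))\setminus X$, the set of objects of $F$ that only $X$ removes. Patterns whose private parts are all large are the free sets of [7]. The subpatterns of a long free pattern are hard to cover.

**Proposition 2.** *Let $J$ have $j\ge t$ conditions, each with a private part on $F$ of measure at least $w>0$. Given a family $\mathcal H$ of at most $K$ sets, one can find in polynomial time a subpattern $J'\subseteq J$ with $d(F\cap ext(J'),\mathcal H)>jw/5$.*

Call a family $\mathcal S$ of at most $K$ extents *stable* if it contains $\mathcal G$ and every successor of every member is within $\delta$ of $\mathcal S$.

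Following a pattern one condition at a time would cost an error $\delta$ per condition. Jumps do better, because the small size of $\mathcal S$ forces most conditions to have low rank.

**Proposition 3.** *If $\mathcal S$ is stable, the extent of every pattern with at most $t$ conditions is within $e$ of $\mathcal S$.*

Patterns of any length are then controlled by cores.

**Proposition 4.** *If $\mathcal S$ is stable, then for every extent $T$ some member of $\mathcal S$ has a successor $F$ with $core(F)\subseteq T$ and $\mu(T\setminus F)\le e$.*

If an extent is far from its core, then no $K$ sets have radius $\delta$.

**Proposition 5.** *Let $F$ be an extent with $\mu(F\setminus core(F))>106hc\delta$. Given a family $\mathcal H$ of at most $K$ sets, one can find in polynomial time an extent at distance more than $\delta$ from $\mathcal H$.*

### 4.2 Bounding radius, specificity and accuracy

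**Theorem 1.** `RefineAndCover`$(K,c)$ *runs in time $K^{1+3/c}\,\mathrm{poly}(n,q,c)$. Its answer $(\mathcal S,\mathcal Q,\beta)$ always satisfies:*

1. *$|\mathcal S|\le K$ and $rad(\mathcal S)\le\beta$;*
2. *every extent $T$ contains some $Q\in\mathcal Q$ with $\mu(T\setminus Q)\le\beta$.*

*With probability at least $1-4^{-n}$, it also satisfies*
$$\beta\le500\,c^2\lceil\log2q\rceil\cdot\mathrm{opt}_K.$$
*For $c=1$ the algorithm is deterministic and this inequality always holds.*

**Corollary 1.** *Fix $\gamma\in(0,1]$ and run the anytime version with $c=\lceil3/\gamma\rceil$. With probability at least $1-2^{-n}$, for every $\varepsilon\ge0$, it reports*
$$\beta=O(\gamma^{-2}\log q)\cdot\varepsilon\quad\text{within time}\quad N(\varepsilon)^{1+\gamma}\,\mathrm{poly}(n,q).$$
*With $c=\lceil\log2K\rceil$ instead, and with the same probability, it reports $\beta=O(\log^2(2N(\varepsilon))\log q)\cdot\varepsilon$ within time $N(\varepsilon)\,\mathrm{poly}(n,q)$.*

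With $U=\mathcal G$, the number $\beta$ bounds the specificity of $\mathcal S$ under every labeling. For accuracy, only the positive objects have to be covered.

**Corollary 2.** *Let $U=\mathcal G^+$. For every discriminant measure $\phi$,*
$$\max_{Q\in\mathcal Q}\phi(Q)\le\max_{T\text{ an extent}}\phi(T)\le\max_{Q\in\mathcal Q}\phi^*\big(\min(1,tpr(Q)+\beta),\,fpr(Q)\big).$$
*In particular, $\mathcal Q$ contains a pattern whose informedness is within $\beta$ of the best.*

In this case $N(\varepsilon)$ depends only on the positives. However the negatives are arranged, they affect only the polynomial factor in the time bound.

### 4.3 Auditing the output of any miner

The next theorem applies to any pattern set, whether it comes from beam search, sampling or tree search.

**Theorem 2.** *Given a non-empty family $\mathcal H$ of subsets of $\mathcal G$, a deterministic algorithm finds in time $\mathrm{poly}(n,q,|\mathcal H|)$ an extent $W$ with*
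$$d(W,\mathcal H)\le rad(\mathcal H)\le501h\cdot d(W,\mathcal H).$$
*Consequently, one can list extents $W_1,W_2,\dots$ until the radius is zero, the first $k$ in time $\mathrm{poly}(n,q,k)$, so that every prefix satisfies $rad(\{W_1,\dots,W_k\})\le1002h\cdot\mathrm{opt}_k$.*

## 5 Comparative Study and Lower Bounds

This section concerns interval patterns on $p$ attributes, with $U=\mathcal G$.

`RefineAndMine` lists one pattern for each distinct positive extent of its current discretization. On correlated attributes this can be exponentially wasteful, whatever the order in which cuts are chosen.

**Proposition 6.** *For every $p$ there is a dataset with $O(p^3)$ objects on which:*

1. *every discretization whose patterns have specificity below $1/(p+2)$ has at least $2^p$ distinct positive extents;*
2. `RefineAndCover` *certifies radius $O(p^{-2}\log 2p)$ in time $\mathrm{poly}(p)$.*

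Next, the logarithmic factor in Theorems 1 and 2 is close to the best possible.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $a=(\log p)^{1-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm does either of the following:*

1. *approximate $rad(\mathcal H)$ within a factor $a$ in polynomial time, even when $\mathcal H$ consists of extents;*
2. *given $K$, output in time $\mathrm{poly}(n,p,K)$ a family of extents, of any size, with radius at most $a\cdot\mathrm{opt}_K$.*

*The same holds for bounded-error randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the Sliding Scale Conjecture [3,10] also holds, one can take $a=a_0\log p$ for some constant $a_0>0$.*

Finally, one might ask for Theorem 2 with specificity in place of radius. Restricting attention to relevant patterns makes the problem much harder.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the specificity of $\mathcal H$ within a factor $2^{(\log p)^{1-\varepsilon}}$, even for $\mathcal H=\{\emptyset,\mathcal G\}$.*

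## 6 Discussions and Conclusion

The covering number of a dataset governs how fast a miner can approach an exhaustive search. It is a lower bound on the time of every algorithm. It is also an upper bound for a certifying algorithm, up to an exponent $1+\gamma$, a factor $\mathrm{poly}(n,p)$ and a nearly optimal $O(\log p)$ loss in the radius.

These results have limits. They are asymptotic, the constants are large, and we report no experiments. The benchmark covers all extents on the reference set, so the accuracy bound of Corollary 2 is not claimed to be the tightest for a particular labeling.

Two questions remain. Can time $N(\varepsilon)\,\mathrm{poly}(n,p)$ be achieved with a loss polylogarithmic in $p$ alone? Does a similar theorem hold for the Jaccard distance, which is more demanding on small subgroups?

## A Appendix - Proofs

### A.1 Proof of Proposition 1

(1) Otherwise the ladder would have a rung after $Y$, and that rung would contain $X$.

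(2) Consider the differences between consecutive rungs containing $X$. Their intersections with $F$ are disjoint subsets of $F\setminus X$, each of measure more than $\eta$.

(3) Take the rungs containing $X$ in the $\eta$-ladder on $F$. Group them by their upper approximation $Z$ in the $\Lambda$-ladder on $E$. Each such $Z$ contains $X$, so there are at most $rank_\Lambda(E,X)$ groups. If a group has $g$ rungs and $Y'$ is the smallest, then by (1),
$$(g-1)\eta\le\mu((F\cap Z)\setminus Y')\le\Lambda+\mu(F\setminus E).$$
Summing the resulting bound on $g$ over the groups gives (3). ∎

### A.2 Proof of Proposition 2

This is the usual volume argument for codes, made deterministic by conditional expectations.

The private parts $P_X$, for $X\in J$, are pairwise disjoint. The set $F\cap ext(J')$ misses $P_X$ if $X\in J'$, and contains $P_X$ otherwise.

For $A\in\mathcal H$, let $x_{A,X}$ be the $\mu$-fraction of $P_X$ on which $A$ and $F\cap ext(J')$ disagree. It depends only on whether $X\in J'$, and its two possible values add up to 1.

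Decide the conditions one at a time, each time minimizing
$$\Phi=\sum_{A\in\mathcal H}\ \prod_{X\text{ decided}}(1-x_{A,X}/2).$$
Averaged over the two choices, a decision multiplies $\Phi$ by $3/4$. At the end, therefore, $\Phi\le K(3/4)^j$. Since $2^{-x}\le1-x/2$ on $[0,1]$, every $A$ satisfies
$$\sum_Xx_{A,X}\ge j\log(4/3)-\log K>j/5,$$
where we used $\log(4/3)>0.41$ and $j\ge5\log K$. Hence $d(F\cap ext(J'),A)>jw/5$. ∎

### A.3 Proof of Proposition 3

Let $\mathcal S$ be stable and put $\Lambda=2q\delta$. We need two lemmas.

**Lemma 1.** *Every extent is within $q\delta$ of $\mathcal S$.*

*Proof.* Start from $\mathcal G\in\mathcal S$. For each condition of the pattern, intersect the current set with it and move to a member of $\mathcal S$ within $\delta$. Intersection does not increase distances, and there are at most $q$ moves. ∎

**Lemma 2.** *The conditions of any pattern can be ordered as $X_1,\dots,X_j$ so that, with $E_0=\mathcal G$ and $E_i=E_{i-1}\cap X_i$,*
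$$rank_\Lambda(E_{i-1},X_i)\le K^{1/i}\quad\text{for all }i.$$

*Proof.* We first show that every pattern $J$ satisfies
$$\prod_{X\in J}rank_\Lambda\big(ext(J\setminus\{X\}),X\big)\le K.\tag{1}$$
For each $X\in J$, choose a rung containing $X$ in the $\Lambda$-ladder of its chain on $ext(J\setminus\{X\})$. Intersect the chosen rungs. The left side of (1) counts these choices.

Suppose two choices differ at $X$, with rungs $Y\supsetneq Y'$. The set $(ext(J\setminus\{X\})\cap Y)\setminus Y'$ has measure more than $\Lambda$. It lies in the first intersection, because every chosen rung contains the condition that it replaces. It is disjoint from the second intersection.

So the resulting extents are pairwise more than $2q\delta$ apart. By Lemma 1, their nearest members in $\mathcal S$ are distinct. This proves (1).

By (1), a pattern with $j$ conditions has a condition whose factor is at most $K^{1/j}$. Place it last and order the others recursively. ∎

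**Proposition 3 proof.** By Lemma 1, it suffices to prove the bound $17hc\delta$. Order the $j\le\min(t,q)$ conditions as in Lemma 2 and cut them into consecutive blocks. The block starting at index $i$ has length
$$\ell=\min\big(s,\ \max(1,\lfloor i/c\rfloor),\ j-i+1\big).$$

*Counting the blocks.* At most $t/s\le15hc$ blocks have length $s$. Any other block, except possibly the last, has length at least $i/(2c)$. It therefore multiplies the starting index by at least $1+1/(2c)\ge2^{1/(2c)}$. There are at most $2c\log q\le2c(h-1)$ such blocks. Including the last block, the total is at most $17hc-1$.

*Following the blocks.* Start at $F=\mathcal G$. For a block of length 1, intersect $F$ with its condition. For a longer block, intersect $F$ successively with the upper approximation of each condition on the current set. After each block, move to a member of $\mathcal S$ within $\delta$.

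We must check that this move is possible, that is, that each longer block is a jump. An upper approximation adds at most $\eta$ to the distance between $F$ and the exact prefix, by Proposition 1(1). A move adds at most $\delta$. So just before a condition $X_{i'}$ is treated,
$$d(F,E_{i'-1})\le(q-1)\delta+q\eta=q\delta.$$
Proposition 1(3) and Lemma 2 then give
$$rank_\eta(F,X_{i'})\le K^{1/i'}(1+3q^2).$$
A block of length $\ell\ge2$ starting at $i\le i'$ has $c\ell\le i$. The rank is thus at most $4q^2K^{1/(c\ell)}$, and the block is a jump.

The final member of $\mathcal S$ is within $(17hc-1)\delta+q\eta=17hc\delta$ of $E_j$. ∎

### A.4 Proof of Proposition 4

Let $T=ext(J)$.

*A short subpattern.* Choose $J_0\subseteq J$ minimizing $\mu(ext(J_0))+\lambda|J_0|$, and put $E=ext(J_0)\supseteq T$. Adding a condition cannot decrease this quantity, so
$$\mu(E\setminus X)\le\lambda\quad\text{for all }X\in J.\tag{2}$$
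Deleting one cannot decrease it either, so every condition of $J_0$ has a private part on $\mathcal G$ of measure at least $\lambda$.

Suppose $|J_0|\ge t$ and keep $t$ of its conditions. Their private parts can only grow. Proposition 2 gives a pattern with at most $t$ conditions at distance more than $t\lambda/5=e$ from $\mathcal S$. This contradicts Proposition 3. Hence $|J_0|<t$, and $d(E,\mathcal S)\le e$.

*A potential.* Define
$$\Psi(Z)=\mu(T\setminus Z)+\mu(Z\setminus E).$$
Because $T\subseteq E$, we have $\Psi(Z)\le d(Z,E)$ and $|\Psi(Z)-\Psi(Z')|\le d(Z,Z')$. Let $A$ minimize $\Psi$ over $\mathcal S$. Then $\Psi(A)\le e$.

*Descent.* Start from $F=A$ and repeat the following step at most $s$ times. If some $X\in J$ has $\mu(F\setminus X)>\theta$, replace $F$ by $F\cap Y$, where $Y$ is the upper approximation of $X$ on $F$.

Since $F\subseteq A$, inequality (2) gives
$$\mu(F\setminus X)\le\mu(A\setminus E)+\lambda\le e+\lambda\le2q\delta.$$
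By Proposition 1(2), the index of $Y$ is at most $1+2q^2\le 4q^2$. So every set reached is a successor of $A$.

A step leaves $T\setminus F$ unchanged, because $T\subseteq X\subseteq Y$. By Proposition 1(1), it removes from $F$ a set of measure more than $\theta-\eta=\lambda+\delta/s$. By (2), at most $\lambda$ of that measure lies in $E$. Each step thus lowers $\Psi$ by more than $\delta/s$.

If $s$ steps were made, we would have $\Psi(F)<\Psi(A)-\delta$. By stability, some member of $\mathcal S$ is within $\delta$ of $F$, and it would contradict the choice of $A$.

So the descent stops at a successor $F$ with $\mu(F\setminus X)\le\theta$ for all $X\in J$. By the definition of the core, $core(F)\subseteq T$. Moreover, $\mu(T\setminus F)=\mu(T\setminus A)\le e$. ∎

### A.5 Proof of Proposition 5

Let $J_q$ consist of the $q$ conditions defining $core(F)$. For $j=q,\dots,1$, obtain $J_{j-1}$ from $J_j$ by deleting a condition whose private part on $F$ has the least measure. Call this measure $w_j$. Then $w_j\le\theta$ and
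$$\sum_{j=1}^qw_j=\mu(F\setminus core(F))>106hc\delta.$$
The terms with $j<t$ contribute at most
$$t(\lambda+\delta/s)+q\eta\le5e+15hc\delta+\delta\le101hc\delta.$$
The terms with $j\ge t$ therefore contribute more than $5h\delta$. Since $\sum_{j\le q}1/j\le h$, some $j\ge t$ has $jw_j>5\delta$. Apply Proposition 2 to $J_j$ with $w=w_j$. ∎

### A.6 Proofs of Theorem 1 and its corollaries

**The operation `Near`.** We use the following result [15]. Given at most $K$ points of $\{0,1\}^n$, a Hamming radius $\rho$ and $c>1$, one can build a randomized structure in time $K^{1+1/c}\mathrm{poly}(n)$ with query time $K^{1/c}\mathrm{poly}(n)$. It never returns a point farther than $c\rho$ from the query. For each fixed query with a stored point within $\rho$, it returns a point with at least constant probability.

We apply it to the indicator vectors on $U$, with $\rho=|U|\delta/c$. We may assume $K\le2^n$, since $\mathrm{opt}_{2^n}=0$. Polynomially many independent copies make a structure correct for all $2^n$ queries at once, except with exponentially small probability. Adaptive queries are therefore allowed.

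For insertions, we keep $O(\log 2K)$ structures whose sizes are distinct powers of two and rebuild them as in [4], with fresh randomness each time. The amortized cost is $K^{1/c}\mathrm{poly}(n,q,c)$ per operation. At most $2^n\mathrm{poly}(n,q,c)$ structures are built. By a union bound, polynomially many copies ensure that no call errs, except with probability $4^{-n}$.

**Running time.** There are at most $(4q^3)^\ell K^{1/c}$ jumps of length $\ell$ from a set. We have $4q^3\le2^{3h}$ and $3hc(s-1)\le L-1$, so
$$(4q^3)^s\le4q^3\,2^{(L-1)/c}\le8q^3K^{1/c}.$$
A set thus has at most $1+q(n+1)+16q^3K^{2/c}$ successors. Each needs polynomial work and one call to `Near`. Each trial expands at most $K$ sets, and there are $O(\log(nhc))$ trials. This gives the time bound.

**Validity.** The initial answer is valid with $\beta=1$. If `Try`$(\delta)$ succeeds, then $\mathcal S$ is stable, whether or not `Near` erred. Given an extent $T$, take $F$ from Proposition 4. The core test was passed and $core(F)\subseteq T$. So both $d(T,F)$ and $\mu(T\setminus core(F))$ are at most
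$$\mu(T\setminus F)+\mu(F\setminus core(F))\le123hc\delta.$$
Also $d(F,\mathcal S)\le\delta$. This proves statements 1 and 2. A measure below $1/n$ is zero, which justifies returning $\beta=0$.

**Near-optimality.** Assume that `Near` never errs and that $\beta>0$. Then some `Try`$(\delta)$ failed, and $\beta\le250hc\delta$.

- If the core test failed, Proposition 5 gives $\mathrm{opt}_K>\delta$.
- Otherwise the trial found $K+1$ extents pairwise more than $\delta/c$ apart, and (P) gives $\mathrm{opt}_K\ge\delta/(2c)$.

In both cases $\beta\le500hc^2\,\mathrm{opt}_K$. ∎

**Corollary 1.** With probability at least $1-(n+1)4^{-n}\ge1-2^{-n}$, Theorem 1 holds for all the budgets $1,2,\dots,2^n$. Consider the budget $K$ with $N(\varepsilon)\le K<2N(\varepsilon)$. It has $\mathrm{opt}_K\le\varepsilon$, and at most $n$ smaller budgets precede it. This gives the first statement. For the second, note that $K^{3/c}\le8$ when $c=\lceil\log2K\rceil$. ∎

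**Corollary 2.** Given $T$, statement 2 of Theorem 1 provides $Q\subseteq T$ with $tpr(T)\le tpr(Q)+\beta$. The inclusion holds on all of $\mathcal G$, so $fpr(Q)\le fpr(T)$. Now use the monotonicity of $\phi^*$. ∎

### A.7 Proof of Theorem 2

Run `RefineAndCover` with $K=|\mathcal H|$ and $c=1$. If $\beta>0$, a trial failed at a scale $\delta\ge\beta/(250h)$. From that trial, Proposition 5 or (P) yields an extent $W'$ with
$$d(W',\mathcal H)\ge\delta/2\ge\beta/(500h).$$
Let $W$ be the farthest from $\mathcal H$ among the members of $\mathcal S$ and, if $\beta>0$, the extent $W'$. Then
$$rad(\mathcal H)\le\beta+\max_{A\in\mathcal S}d(A,\mathcal H)\le501h\cdot d(W,\mathcal H).$$

The ordering follows Gonzalez [14]. Take $W_1=\mathcal G$, and let $W_{k+1}$ be the extent returned for $\mathcal H_k=\{W_1,\dots,W_k\}$. The radius does not increase with $k$. So if $rad(\mathcal H_k)>0$, the extents $W_1,\dots,W_{k+1}$ are pairwise at distance at least $rad(\mathcal H_k)/(501h)$. Apply (P). ∎

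### A.8 Proof of Proposition 6

Take blocks $B_0,\dots,B_p$ of $p^2$ objects each. Even blocks are positive and odd blocks are negative. The binary attribute $m_i$ equals 1 on $B_j$ exactly when $j\ge i$. Add positives $g_1,\dots,g_p$, where $m_i(g_j)=1$ exactly when $i=j$. Each block has measure at least $1/(p+2)$.

(1) Suppose a discretization does not separate the two values of $m_i$. Then each of its patterns contains both of $B_{i-1},B_i$ or neither. One of these blocks is positive, and its bounding box contains no negative. Among the extents that contain this block and no negative, a largest one is relevant. It is at distance at least $1/(p+2)$ from every pattern of the discretization.

So all attributes must be cut. The $2^p$ patterns $\bigwedge_{i\in I}(m_i=0)$ then select distinct subsets of $\{g_1,\dots,g_p\}$.

(2) On the blocks, every extent is a possibly empty union of consecutive blocks. Hence $\mathrm{opt}_K\le p/n\le p^{-2}$ for $K=(p+2)^2$. Apply Theorem 1 with $c=1$. ∎

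### A.9 Proof of Theorem 3

Layers at geometrically growing scales are a known device in hardness proofs [8,11]. Here they also force the covering number to be small. The decoding of lists in Lemma 3 is standard [18].

**The starting point.** We use the following theorem ([9]; see [10, Theorem 1.5]). For each fixed $\varepsilon'\in(0,1)$, a 3SAT formula of size $M$ can be transformed in polynomial time into a list of constraints with these properties, where $\sigma=2^{-(\log M)^{1-\varepsilon'}}$:

- each constraint reads $u=O(1)$ variables over an alphabet $\Sigma$ of size $\mathrm{poly}(1/\sigma)$;
- if the formula is satisfiable, some assignment satisfies all constraints;
- otherwise, every assignment satisfies at most a fraction $\sigma$ of them.

The Sliding Scale Conjecture gives the same with $\sigma=1/M$.

Take $\varepsilon'=\varepsilon/2$. There is one constraint per random string of the verifier, so their number is a power of two. By repeating queries, make $u$ a power of two as well. Let $r$ be the largest integer such that $\Gamma=2^r$ satisfies $\Gamma^{-2u-1}>\sigma$. Then $r=\Theta(\log(1/\sigma))$, and we may assume $r\ge40$.

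Add unused labels so that $|\Sigma|$ is a power of two and at least $\Gamma$. Replace the system by $\Gamma^2$ disjoint copies. These changes preserve completeness and soundness.

**Items and marks.** Let $\Omega_1$ be the set of constraints and $\Omega_2=\Omega_1\times\{1,\dots,u\}\times\Sigma$. An *item* is a constraint together with a satisfying assignment of its variables. It *marks* its constraint in $\Omega_1$. It marks $(\kappa,i,b)\in\Omega_2$ if it assigns the label $b$ to the $i$-th variable of $\kappa$.

For a set $I$ of items, let $x(I)$ and $y(I)$ be the marked fractions of $\Omega_1$ and $\Omega_2$. Because of the copies, a single item has $x\le\Gamma^{-2}$ and $y\le\Gamma^{-2}/|\Sigma|$.

**Lemma 3.** *If the formula is satisfiable, some $I^*$ has $x(I^*)=1$ and $y(I^*)=1/|\Sigma|$. Otherwise every $I$ has $x(I)<1/\Gamma$ or $y(I)>\Gamma/|\Sigma|$.*

*Proof.* In the first case, take the items that agree with a satisfying assignment.

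In the second case, suppose $x(I)\ge1/\Gamma$ and $y(I)\le\Gamma/|\Sigma|$. Give each variable the list of labels that items of $I$ assign to it. Let $z_\kappa$ be the mean list size over the $u$ positions of a constraint $\kappa$. The mean of $z_\kappa$ over all constraints is $|\Sigma|\,y(I)\le\Gamma$. Its mean over marked constraints is therefore at most $\Gamma^2$.

Draw a label uniformly from each non-empty list, independently. By the inequality of arithmetic and geometric means, a marked $\kappa$ is satisfied with probability at least $z_\kappa^{-u}$. By convexity, the expected fraction of satisfied constraints is at least $\Gamma^{-1}\Gamma^{-2u}>\sigma$, a contradiction. ∎

**Layers.** Let $\Omega$ be $\Omega_1$ or $\Omega_2$, and identify it with a finite field. For $\ell\le|\Omega|$, fix distinct $\xi_1,\dots,\xi_\ell\in\Omega$. The *layer of length $\ell$* lists the tuples $(v+v'\xi_1,\dots,v+v'\xi_\ell)$ for $(v,v')\in\Omega^2$. The entries of a random tuple are uniform and pairwise independent.

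A tuple is marked if one of its entries is. If a fraction $z$ of $\Omega$ is marked, the fraction $f$ of marked tuples satisfies
$$\ell z-\tfrac12(\ell z)^2\le f\le\ell z,\qquad\text{and}\qquad1-f\le\frac1{\ell z}\ \text{ if }z>0.\tag{3}$$
These follow from the Bonferroni inequalities and Chebyshev's inequality.

**The dataset.** There are $3r$ layers of objects, with objects duplicated so that all layers have the same size.

- The first $r$ layers consist of blank objects, which no item marks.
- The next $r$ are the layers over $\Omega_1$ of lengths $2,4,\dots,\Gamma$.
- The last $r$ are the layers over $\Omega_2$ of lengths $|\Sigma|/\Gamma,\,2|\Sigma|/\Gamma,\dots,|\Sigma|/2$.

One attribute gives the number of the layer. Each item gives a binary attribute, equal to 1 on the tuples that it marks. The dataset has size $\mathrm{poly}(M)$.

Let $\mathcal H$ consist of all unions of consecutive layers, including the empty union. These sets are extents.

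**Rounding an extent.** For a set $I$ of items, let $T(I)$ be the extent on which all attributes of $I$ are 0. Let $Z(I)$ be the union of the blank layers and of the layers with $\ell z\le1$, where $z$ is $x(I)$ or $y(I)$ as appropriate.

By (3), the sets $T(I)$ and $Z(I)$ disagree on at most a fraction $\min(\ell z,1/(\ell z))$ of a non-blank layer. Lengths double from one layer to the next, so these fractions sum to at most 4 in each of the last two thirds. Hence
$$d(T(I),Z(I))\le8/(3r)\le3/r.$$

A pattern that forces some binary attribute to be 1 has an extent of measure at most $1/\Gamma\le3/r$, by (3). Every other non-empty extent has the form $T(I)\cap H$ with $H\in\mathcal H$, and is within $3/r$ of $Z(I)\cap H$.

The set $Z(I)$ consists of the first third, an initial segment of the second third and an initial segment of the last third. It takes at most $(r+1)^2$ values. Thus, whether or not the formula is satisfiable,
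$$\mathrm{opt}_K\le3/r\quad\text{for }K=(r+1)^2|\mathcal H|.\tag{4}$$

**The gap.** Suppose the formula is unsatisfiable. By Lemma 3, $Z(I)$ contains all of the second third or none of the last third. So $Z(I)\cap H\in\mathcal H$, and $rad(\mathcal H)\le3/r$.

Suppose it is satisfiable. Then $Z(I^*)$ is exactly the union of the first and last thirds. A member of $\mathcal H$ either misses one of these thirds or contains the middle one. So $d(Z(I^*),\mathcal H)\ge1/3$, and $d(T(I^*),\mathcal H)\ge1/3-3/r$.

Let $a\le r/20$. An $a$-approximation of $rad(\mathcal H)$ distinguishes the two cases, which proves statement 1 for such $a$.

For statement 2, the output family has radius at most $3/20$, by (4). In the satisfiable case, one of its members is at distance at least
$$1/3-3/r-3/20>3/r$$
from $\mathcal H$. In the unsatisfiable case, no extent is that far. This can be checked in polynomial time.

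Finally, $p\le\mathrm{poly}(M)$ and $r=\Theta((\log M)^{1-\varepsilon/2})$, so $(\log p)^{1-\varepsilon}\le r/20$ for large $M$. Under the conjecture, $r=\Omega(\log p)$. The reduction is deterministic, so a bounded-error algorithm would put 3SAT in BPP. ∎

### A.10 Proof of Theorem 4

Keep the constraints and items of A.9. Let $\mathcal T$ be the layer over $\Omega_2$ of length $|\Sigma|/2$. The new dataset has one binary attribute per constraint and one per tuple of $\mathcal T$.

- There is one positive object whose values are all 0.
- Each item gives a positive object, with value 1 exactly on its constraint and on the tuples that it marks.
- Each $\tau\in\mathcal T$ gives a negative object, with value 1 exactly on $\tau$ and on all constraints.

Duplicate all negatives equally until the positives have measure at most $1/\Gamma$. The size remains polynomial.

**Unsatisfiable case.** A non-empty relevant extent is the extent of the bounding box of its positives. Let $I$ be the set of items among these positives.

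If the box contains the negatives of at most one tuple, its extent is within $2/\Gamma$ of $\emptyset$, since $|\mathcal T|\ge\Gamma$.

Otherwise the box allows the value 0 on every tuple attribute and the value 1 on every constraint attribute. So $x(I)=1$, and the box contains the negatives of all tuples marked by $I$. Lemma 3 gives $y(I)>\Gamma/|\Sigma|$. By (3), at most a fraction $2/\Gamma$ of the tuples are unmarked, so the extent is within $3/\Gamma$ of $\mathcal G$.

The specificity of $\{\emptyset,\mathcal G\}$ is therefore at most $3/\Gamma$.

**Satisfiable case.** Take the bounding box of the zero object and the objects of $I^*$. It contains exactly the negatives of the tuples marked by $I^*$. By (3), these form a fraction between $3/8$ and $1/2$ of the negatives.

Every extent that contains the chosen positives also contains these negatives. Among such extents with no further negative, a largest one is therefore relevant. Its distance to each of $\emptyset$ and $\mathcal G$ is at least $\frac38(1-1/\Gamma)\ge\frac13$.

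The ratio between the two cases is at least $\Gamma/9=2^{\Theta((\log M)^{1-\varepsilon/2})}$. For large $M$, this exceeds $2^{(\log p)^{1-\varepsilon}}$. ∎
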